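# Sharp characterizations of average-case statistical query complexity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 The SQ model and statistical dimension

Kearns's statistical query (SQ) model [8], extended to general statistical problems in [7], describes algorithms that see an unknown distribution $D\in\mathcal D$ only through approximate averages. The algorithm submits a query $\phi:\mathcal Z\to[-1,1]$, and an adversarial oracle replies with a number within a tolerance $\tau$ of $D[\phi]=\mathbb E_{z\sim D}\,\phi(z)$. Two measures of the size of $\mathcal D$ will appear throughout:
$$N=|\mathcal D|,\qquad R=\min_Q\max_{D\in\mathcal D}\mathrm{KL}(D\|Q).$$
When the task is to learn a function $F:\mathcal X\to\mathcal Y$ under a known input distribution, $R\le\ln|\mathcal Y|$ however large the class is.

**Worst-case characterizations** Starting with Blum et al. [2], the number of queries that a problem requires has been described by various dimensions. Feldman [6] treats all search problems by comparing the input with a reference distribution. His upper and lower bounds differ by a factor $\tilde O(R/\tau^2)$ in the number of queries and by a factor $3$ in the tolerance. For many-to-one testing with bounded error, they differ by a constant in the number of queries and by $2$ in the tolerance. Balcázar et al. [1] and Chen and Rakhlin [4] allow reference answers that come from no distribution. This can avoid the loss in tolerance, but their bounds depend on $\log N$.

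**Average-case characterizations** Boix-Adserà [3] studies the expected number of queries of a zero-error algorithm when $D$ is drawn from a prior $P$. His main result [3, Theorem 2.4] concerns the complexity $C(\tau)$ of testing against a reference $D_0$. It bounds this complexity by an average-case statistical dimension:
$$\Omega(ASD(\tau))\le C(\tau)\le O(\log N)\cdot ASD(2\tau).\tag{1}$$
The report leaves open whether average-case exact learning is characterized by testing, as worst-case learning is.

### 1.2 Three gaps in the average-case theory

The bound (1) loses a logarithm, changes the tolerance, and covers only testing. We address all three points with the *integrated statistical dimension* (ISD).

1. **Logarithmic factor vs. constant factor** For testing, a version $ISD^0$ of our dimension satisfies
$$ISD^0(\tau)/4\le C(\tau)\le ISD^0(2\tau).$$
This implies (1). A new dimension is needed, because the logarithm in (1) is sometimes attained.

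2. **Testing vs. exact learning** For exact learning we prove
$$ISD(\tau)/16\le C(\tau)\le(1+2R/\epsilon^2)\,ISD(2\tau+\epsilon).$$
For Boolean functions and constant $\epsilon$, this is a constant-factor characterization. For $\epsilon=\Theta(\tau)$, the factor has the optimal order for ISD.

   The question left open in [3] has a negative answer. There are Boolean classes for which every solvable many-to-one test takes at most $4$ queries on average, while learning takes $2^{2^{\Omega(1/\tau^2)}}$ queries. More generally, if testing costs $K$, then bounded-error learning costs at most $(K+2)^{2^{O(1/\tau^2)}}$, and this form is optimal.

3. **Doubled tolerance vs. equal tolerance** For both problems,
$$ISD(\tau)/16\le C(\tau)\le(1+\ln N)\,ISD(\tau).$$
An arbitrarily small increase in the tolerance removes the dependence on $N$. This last result extends to every problem with a bounded loss, in the average case and in the worst case. A problem of dimension $r$ at tolerance $\tau+\epsilon$ is solved with $O(r\log r\cdot R/\epsilon^2)$ queries of tolerance $\tau$. The factor $3$ of [6] thus becomes $1+\epsilon/\tau$. We show that the dimension of [6] cannot achieve any factor below $2$.

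Several ingredients come from earlier work. The first item adapts the analysis of greedy min-sum set cover by Feige, Lovász and Tetali [5]. Unrestricted reference answers are used in [1, 4]. Fixing the adversary by minimax and then measuring information gain follows Russo and Van Roy [11] and Lattimore and Szepesvári [9]. To reach tolerance $\tau+\epsilon$ we measure information about a short imaginary sample from $D$, an idea related to the small databases in the median mechanism of Roth and Roughgarden [10]. As in [3, 6], we count queries and ignore computation.

### 1.3 Overview

Section 2 defines ISD, proves the main result (Theorem 2.4), and examines its sharpness. Section 3 treats weak learning and general losses. Section 4 determines how much harder learning can be than testing.

## 2 Average-case complexity of testing and exact learning

### 2.1 Definition

All alphabets and classes are finite, and $P$ is a prior with full support on $\mathcal D$. An answer $a$ to $\phi$ is *legal* for $D$ if $|a-D[\phi]|\le\tau$. An oracle chooses legal answers knowing $D$ and the interaction so far, but not the algorithm's private coins.

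**Definition 2.1** (The two problems of [3])**.** *In many-to-one testing, the input lies in $\mathcal D\cup\{D_0\}$, and the algorithm must decide whether it is $D_0$. In exact learning, $\mathcal D$ consists of $N\ge2$ distinct distributions $D_F(x,y)=P_X(x)1(F(x)=y)$, and the algorithm must identify $F$.*

*Algorithms must halt almost surely and never err. Let $c(D)$ be the supremum over oracles of the expected number of queries on input $D$. The complexity $C(\tau)$ is the infimum over algorithms of $\mathbb E_{D\sim P}\,c(D)$.*

If $\|D-D'\|_1\le2\tau$, then midpoint answers are legal for both $D$ and $D'$. So testing is solvable only if $\|D-D_0\|_1>2\tau$ for all $D\in\mathcal D$. Learning is solvable only if all pairwise distances exceed $2\tau$.

These conditions also suffice. Call an answer *conclusive* if it is illegal for $D_0$ (in testing), or legal for just one member of $\mathcal D$ (in learning). Each $D$ has a *checking query*, all of whose answers on input $D$ are conclusive. In testing this is $\operatorname{sgn}(D-D_0)$. In learning it is $2\cdot1(y=F(x))-1$, whose mean under $D_{F'}$ is $1-\|D_F-D_{F'}\|_1$. Asking all $N$ checking queries solves the problem.

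### 2.2 Characterization via integrated statistical dimension

For a prior $\mu$ on $\mathcal D$ and a tolerance $\sigma$, define
$$\mathrm{out}_\sigma(\mu,\phi,a)=\mu\{D:|D[\phi]-a|>\sigma\},\qquad s_\sigma(\mu)=\max_\phi\min_{a\in\mathbb R}\mathrm{out}_\sigma(\mu,\phi,a).$$
Thus $s_\sigma(\mu)$ is the mass that the best query is sure to eliminate.

**Definition 2.2.** *The one-query progress on $\mu$ is*
$$\kappa_\sigma(\mu)=\begin{cases}\displaystyle\max_\phi\ \min_{a:\,|a-D_0[\phi]|\le\sigma}\mathrm{out}_\sigma(\mu,\phi,a)&\text{for testing},\\[2mm] \max\{s_\sigma(\mu),\ \max_D\mu(D)\}&\text{for exact learning.}\end{cases}$$
*For testing we also set $\kappa^0_\sigma(\mu)=\max_\phi\mathrm{out}_\sigma(\mu,\phi,D_0[\phi])$.*

A *packing* of $P$ is a finite family of weights $\lambda_j>0$ and priors $\mu_j$ with $\sum_j\lambda_j\mu_j\le P$ pointwise. We ask how much of $P$ can be packed with priors on which progress is slow.

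**Definition 2.3.** *The hardness profile and the integrated statistical dimension are*
$$h_\sigma(r)=\sup\Big\{\sum_j\lambda_j:\ \sum_j\lambda_j\mu_j\le P,\ \ \kappa_\sigma(\mu_j)\le1/r\text{ for all }j\Big\},\qquad ISD(\sigma)=\int_0^\infty h_\sigma(r)\,dr.$$
*Using $\kappa^0$ in place of $\kappa$ defines $h^0_\sigma$ and $ISD^0(\sigma)$. Note that $ISD^0(\sigma)\le ISD(\sigma)$.*

**Theorem 2.4.** *Consider a problem that is solvable at tolerance $\tau$, and let $0<\epsilon\le1$.*

*(a) For both problems,* $\ ISD(\tau)/16\le C(\tau)\le(1+\ln N)\,ISD(\tau)$.

*(b) For testing,* $\ ISD^0(\tau)/4\le C(\tau)\le ISD^0(2\tau)$.

*(c) For exact learning,* $\ C(\tau)\le(1+2R/\epsilon^2)\,ISD(2\tau+\epsilon)$.

*(d) For both problems,* $\ C(\tau)\le O(1+R/\epsilon^2)\int_0^\infty h_{\tau+\epsilon}(r)\ln(2+r)\,dr$.

The upper bounds rest on a lemma about the information that a legal answer must reveal. Write $H$ for entropy in nats, and let $\mu^{(k)}=\mathbb E_{D\sim\mu}D^{\otimes k}$. The mutual information between $D\sim\mu$ and $k$ independent samples from $D$ is
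$$I_k(\mu)=H(\mu^{(k)})-\mathbb E_{D\sim\mu}H(D^{\otimes k}).$$
It is concave in $\mu$. It lies in $[0,kR]$, since $I_k(\mu)\le\mathbb E_{D\sim\mu}\mathrm{KL}(D^{\otimes k}\|Q^{\otimes k})$ for every $Q$.

Suppose that $D\sim\mu$ and that $A$ is a random legal answer to $\phi$, taking finitely many values. Let $\mu_a$ be the posterior given $A=a$. Since $\mathbb E\,\mu_A=\mu$,
$$H(\mu)-\mathbb E H(\mu_A)=\mathbb E\,\mathrm{KL}(\mu_A\|\mu),\qquad I_k(\mu)-\mathbb E I_k(\mu_A)=\mathbb E\,\mathrm{KL}(\mu_A^{(k)}\|\mu^{(k)}).\tag{2}$$

**Lemma 2.5.** *In this setting, let $a$ be any answer of positive probability.*

*(i)* $\mathrm{KL}(\mu_a\|\mu)\ge\mathrm{out}_\tau(\mu,\phi,a)$.

*(ii)* $\mathbb E\,\mathrm{KL}(\mu_A^{(1)}\|\mu^{(1)})\ge\frac{\epsilon^2}{2}\min_{b}\mathrm{out}_{2\tau+\epsilon}(\mu,\phi,b)$.

*(iii) If $p:=\mathrm{out}_{\tau+\epsilon}(\mu,\phi,a)\ge1/r$ and $k\ge8\epsilon^{-2}\ln(16r)$, then* $\mathrm{KL}(\mu_a^{(k)}\|\mu^{(k)})\ge p/3$.

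*Proof.* (i) The posterior is supported on a set of $\mu$-mass $1-u$, where $u=\mathrm{out}_\tau(\mu,\phi,a)$. Its divergence from $\mu$ is therefore at least $-\ln(1-u)\ge u$.

(ii) Let $m=\mu^{(1)}[\phi]$ and $m'=\mu_A^{(1)}[\phi]$. Both $m'$ and $D[\phi]$ are within $\tau$ of $A$. So $|D[\phi]-m|>2\tau+\epsilon$ implies $|m'-m|>\epsilon$. Pinsker's inequality gives $\mathrm{KL}(\mu_A^{(1)}\|\mu^{(1)})\ge(m'-m)^2/2$, and we take expectations.

(iii) Let $E\subseteq\mathcal Z^k$ be the event that the empirical mean of $\phi$ is more than $\tau+\epsilon/2$ from $a$. By Hoeffding's inequality, under $D^{\otimes k}$ the empirical mean deviates from $D[\phi]$ by more than $\epsilon/2$ with probability at most $2e^{-k\epsilon^2/8}\le p/8$. Hence
$$\mu_a^{(k)}(E)\le p/8,\qquad \mu^{(k)}(E)\ge 7p/8.$$
Apply the variational inequality $\mathrm{KL}(Q'\|Q)\ge\mathbb E_{Q'}f-\ln\mathbb E_Qe^f$ with $f=-(\ln2)1_E$:
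$$\mathrm{KL}(\mu_a^{(k)}\|\mu^{(k)})\ge-\frac{p\ln2}{8}-\ln\Big(1-\frac{7p}{16}\Big)\ge\Big(\frac7{16}-\frac{\ln 2}8\Big)p\ge\frac p3.\qquad\square$$

*Proof of Theorem 2.4.* **Lower bounds.** Fix an algorithm and a prior $\mu$ with $\kappa_\tau(\mu)\le1/r$. For each $\phi$, let $a(\phi)$ attain the minimum over answers in the definition of $\kappa_\tau(\mu)$. Consider the oracle that answers $a(\phi)$ when this is legal and $D[\phi]$ otherwise. Fix the coins, and let $T$ be the number of queries made.

Call the run in which every answer is $a(\phi)$ the *script*. Each scripted answer is illegal for $\mu$-mass at most $1/r$. So all inputs outside a set of mass $q/r$ follow the script through its first $q$ queries.

In testing, the script is legal for $D_0$, so the algorithm cannot halt on a member of $\mathcal D$ that is still following it. In learning, it can do so for at most one input, and that input has mass at most $1/r$. In both cases $\mu\{T+1\le t\}\le t/r$ for all real $t\ge0$. Since $T\ge1$, every $G\subseteq\mathcal D$ satisfies
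$$2\int_GT\,d\mu\ge\int_G(T+1)\,d\mu\ge\int_0^\infty\big(\mu(G)-t/r\big)_+\,dt=\frac{r\,\mu(G)^2}2.$$
Averaging over the coins gives $\int_Gc\,d\mu\ge r\mu(G)^2/4$. With $G=\{c\le r/8\}$, this forces $\mu(G)\le1/2$. Summing over a packing, we get $P\{c>r/8\}\ge h_\tau(r)/2$. Integrating over $r$ gives $\mathbb E_Pc\ge ISD(\tau)/16$.

For (b), take $a(\phi)=D_0[\phi]$. Now a single oracle serves for all $\mu$, and $\mu\{T\le t\}\le t\kappa^0_\tau(\mu)$. Hence $P\{T>t\}\ge h^0_\tau(2t)/2$, which integrates to $ISD^0(\tau)/4$.

**Reduction to a known oracle.** Let $\sigma$ be the tolerance on the right-hand side of the upper bound being proved. Each query determines a family of sets $\{D:|D[\phi]-a|\le\sigma\}$, as $a$ ranges over $\mathbb R$. In testing, let $D$ range over $\mathcal D\cup\{D_0\}$ and also mark the set for $a=D_0[\phi]$. Only finitely many marked families can occur. Let $\Phi$ contain one query for each of them, together with the checking queries. For every $\mu$, the maxima over $\phi$ in $s_\sigma$, $\kappa_\sigma$ and $\kappa_\sigma^0$ are attained in $\Phi$.

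Two answers to a query are equivalent if they are legal for the same inputs. Our algorithm rounds each answer to a fixed representative of its class. Rounding preserves legality and conclusiveness.

Fix a horizon $M$. From now on, $T$ is the index of the first conclusive answer, or $M$ if the first $M$ answers are all inconclusive. With queries in $\Phi$ and rounded answers, $\mathbb E\,T$ is the payoff of a finite zero-sum game between the algorithm and the oracle. By the minimax theorem, it is enough to bound $\mathbb E\,T$ against each *known* randomized oracle.

If $M$ answers are inconclusive, the algorithm asks the $N$ checking queries. It is then always correct, and its expected cost is at most $(1+N/M)\,\mathbb E\,T$. Letting $M\to\infty$, any bound on $\mathbb E\,T$ that is independent of $M$ also bounds $C(\tau)$.

**The greedy algorithm.** Against a known oracle, let $\mu_t$ be the posterior after $t$ answers. Put $\kappa_t=\kappa_\sigma(\mu_t)$, or $\kappa_t=\kappa^0_\sigma(\mu_t)$ in part (b). At each time $0\le t<T$, ask a query in $\Phi$ that attains $\kappa_t$. In learning, if $\kappa_t$ is the mass of an atom, ask the checking query of that atom.

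Let $S_r$ be the first $t<T$ with $\kappa_t\le1/r$, and let $S_r=\infty$ if there is none. The histories at which $S_r$ occurs are disjoint events. Their probabilities and posteriors therefore form a packing of $P$, and so
$$\mathbb P[S_r<\infty]\le h_\sigma(r),\tag{3}$$
with $h^0$ in place of $h$ in part (b), here and below. We may assume that every $\kappa_t$ is positive, since otherwise (3) makes the claimed bound infinite.

For a concave function $\Psi$ from priors to $[0,B]$, define
$$G_t=\mathbb E\big[1(\text{answer }t+1\text{ is conclusive})+\Psi(\mu_t)-\Psi(\mu_{t+1})\ \big|\ \text{first }t\text{ answers}\big]\ge0.$$
At most one answer is conclusive, and the differences of $\Psi$ telescope. By (3),
$$\mathbb E\sum_{S_r\le t<T}G_t\le(1+B)\,h_\sigma(r).\tag{4}$$
Suppose that $G_t\ge\kappa_t$ at every step. Since $\int_0^\infty\kappa_t1(\kappa_t\le1/r)\,dr=1$, it follows that
$$\mathbb E\,T=\int_0^\infty\mathbb E\sum_{t<T}\kappa_t1(\kappa_t\le1/r)\,dr\le(1+B)\int_0^\infty h_\sigma(r)\,dr.\tag{5}$$

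**Choice of potential.** When the algorithm checks an atom, the answer is conclusive with probability at least $\kappa_t$, so $G_t\ge\kappa_t$ for any $\Psi$. It remains to consider the other steps.

For (b), take $\sigma=2\tau$ and $\Psi=0$. With probability $\kappa_t$ we have $|D[\phi]-D_0[\phi]|>2\tau$, and then the answer is conclusive. So (5) applies with $B=0$.

For (c), take $\sigma=2\tau+\epsilon$ and $\Psi=2I_1/\epsilon^2$. By (2) and Lemma 2.5(ii), (5) applies with $B=2R/\epsilon^2$.

For (a) and (d), observe that every inconclusive answer $a$ has $\mathrm{out}_\sigma(\mu_t,\phi,a)\ge\kappa_t$. In testing, this uses $|a-D_0[\phi]|\le\tau\le\sigma$. A conclusive answer contributes $1\ge\kappa_t$ through the indicator in $G_t$. For (a), take $\sigma=\tau$ and $\Psi=H$. By (2) and Lemma 2.5(i), (5) applies with $B=\ln N$.

For (d), take $\sigma=\tau+\epsilon$. For each $r\in\{1,2,4,\dots\}$, we count separately the steps with $1/(2r)<\kappa_t\le1/r$. Use $\Psi=3I_k$ with $k=\lceil8\epsilon^{-2}\ln(32r)\rceil$. By (2) and Lemma 2.5(iii), each of these steps has $G_t\ge1/(2r)$. None of them precedes $S_r$. By (4), their expected number is at most
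$$2r(1+3kR)\,h_\sigma(r)\le O(1+R/\epsilon^2)\int_{r/2}^rh_\sigma(u)\ln(2+u)\,du,$$
because $h_\sigma$ is nonincreasing. Summing over $r$ completes the proof. $\square$

The script also gives a bound for algorithms that may err, which we use later. If $P$ is a mixture of priors with $\kappa_\tau\le1/r$, then against a suitable oracle a learner making $q$ queries satisfies
$$\mathbb P[\text{the output is }F]\le(q+1)/r.\tag{6}$$

### 2.3 ASD determines the complexity only up to a logarithm

Let $U_\phi=\{D:|D[\phi]-D_0[\phi]|>\sigma\}$. The dimension of [3] is
$$ASD(\sigma)=\max_{\emptyset\ne G\subseteq\mathcal D}\ \min_\phi\frac{P(G)^2}{P(G\cap U_\phi)}.$$
Up to a constant, this is the area of the largest rectangle under the profile $h_\sigma^0$, whereas $ISD^0$ is the whole area. In particular, Theorem 2.4(b) implies (1).

**Lemma 2.6.** *If $\alpha=ASD(\sigma)$ is finite, then $\alpha\le ISD^0(\sigma)\le\alpha\,(1+4\ln(N/\alpha))$.*

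*Proof.* The prior $\mu=P(\cdot\mid G)$ with weight $P(G)$ is a packing. Hence $ISD^0(\sigma)\ge P(G)/\kappa^0_\sigma(\mu)$, which gives the first inequality.

Next take a packing counted by $h^0_\sigma(r)$. Write its sum as $fP$ with $0\le f\le1$, and let $\lambda$ be its total weight. Each $U_\phi$ has mass at most $\lambda/r$ under $fP$. Applying the definition of $\alpha$ to $G=\{f>u\}$ gives $uP\{f>u\}^2/\alpha\le\lambda/r$. Therefore
$$\lambda=\int_0^1P\{f>u\}\,du\le2\sqrt{\alpha\lambda/r},$$
and so $h^0_\sigma(r)\le\min\{1,4\alpha/r\}$. Since $\alpha$ is finite, every $D$ belongs to some $U_\phi$. Thus $\kappa_\sigma^0\ge1/N$, and $h^0_\sigma(r)=0$ for $r>N$. In particular $\alpha\le N$, and integrating over $[0,\alpha]$ and $[\alpha,N]$ gives the second inequality. $\square$

Our examples repeatedly use the following fact. For a query $\phi$ on $\{\pm1\}^n\times\{\pm1\}$, put $g(x)=(\phi(x,1)-\phi(x,-1))/2$ and $\hat g(i)=\mathbb E_x[g(x)x_i]$, with $x$ uniform. Parseval's identity gives
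$$\#\{i:|\hat g(i)|>\eta\}\le\eta^{-2}.\tag{7}$$

To see that the logarithm in (1) is attained, let $F_i(x)=x_i$ on the uniform cube $\{\pm1\}^N$. Take $D_0$ uniform, $\tau=1/4$, and $P(F_i)=\frac{1+1/N}{i(i+1)}$. A set $G$ with least index $i$ has mass at most $(1+1/N)/i$, and the query $yx_i$ separates $F_i$ from $D_0$ by $1$. So $ASD(2\tau)\le4$. On the other hand, by (7), each answer $D_0[\phi]$ is illegal for at most $16$ functions. Hence
$$C(\tau)\ge\sum_{q\ge0}P\{F_i:i>16q\}=\Omega(\log N).$$

### 2.4 The factors $\ln N$ and $R/\tau^2$ cannot be removed

For testing, Theorem 2.4(b) gives $C(\tau)\le ISD(2\tau)$. At every smaller ratio of tolerances, a logarithmic factor is necessary.

**Theorem 2.7.** *For every $c\in[1,2)$ and every $N$, there are a tolerance $\tau$ and a solvable testing problem with $ISD(c\tau)\le3$ and $C(\tau)\ge\frac12\log_2N-O_c(1)$.*

*Proof.* Let $c'=1+c/2$ and $\tau=1/(8N)$. Under $D_0$, the point $x$ is uniform on $[N]$ with probability $1/2$ and uniform on $\{\pm1\}^N$ otherwise, and $y$ is an independent uniform sign. Let $D_i(x,y)=D_0(x,y)(1+yf_i(x))$, where $f_i(x)=2Nc'\tau\,1(x=i)$ on $[N]$ and $f_i(x)=8\tau x_i$ on the cube. With $g$ defined as above on both parts of the domain,
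$$\Delta_i(\phi):=D_i[\phi]-D_0[\phi]=c'\tau\,g(i)+4\tau\,\hat g(i).$$

Since $\|D_i-D_0\|_1>4\tau>2c\tau$, a prior with an atom of mass at least $1/3$ has $\kappa_{c\tau}\ge1/3$. For any other prior, $[N]$ splits into two sets of mass at least $1/3$. A query supported on $[N]$ gives $\Delta_i=c'\tau$ on one set and $\Delta_i=-c'\tau$ on the other. No answer is within $c\tau$ of both means, so again $\kappa_{c\tau}\ge1/3$. Thus $ISD(c\tau)\le3$.

Let the oracle answer $D_0[\phi]\pm\tau$, following the sign of $\Delta_i$, whenever $|\Delta_i|\le2\tau$. This answer is legal and inconclusive. By (7), at most $b=16/(2-c')^2$ indices have $|\Delta_i|>2\tau$. For fixed coins, the inconclusive histories form a binary tree, and at most $b$ inputs leave the tree at each node. So $\mathbb P[T\le q]\le2^qb/N$. Taking $q=\lfloor\log_2(N/(2b))\rfloor$ proves the claim. $\square$

For learning, no constant increase in the tolerance improves the factors in parts (a) and (c).

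**Theorem 2.8.** *Let $c\ge1$, $\tau<1/(4c)$ and $|\mathcal Y|\ge2$. There is a solvable exact-learning problem with $ISD(c\tau)\le48$, with $\ln N\le\tau^{-2}\ln|\mathcal Y|$, and with $C(\tau)=\Omega_c(\tau^{-2}\ln|\mathcal Y|)$.*

*Proof.* Let $P_X$ be uniform on $n=\lfloor1/(16c^2\tau^2)\rfloor$ points. By the Gilbert–Varshamov bound, there is a code $\mathcal F\subseteq\mathcal Y^n$ of relative distance at least $1/4$ with $\ln N\ge\frac n6\ln|\mathcal Y|$. Let $P$ be uniform on $\mathcal F$.

Choose the values $\phi(x,y)$ to be independent uniform signs. For $F\ne F'$, the quantity $n(D_F[\phi]-D_{F'}[\phi])$ is a sum of at least $n/2$ independent signs. By the Paley–Zygmund inequality, with probability at least $1/12$,
$$|D_F[\phi]-D_{F'}[\phi]|>\frac1{2\sqrt n}\ge2c\tau.$$
Suppose that $\mu$ has no atom heavier than $1/2$. Then some $\phi$ separates two independent draws from $\mu$ by more than $2c\tau$ with probability at least $1/24$. For any $a$, one of two such draws has mean more than $c\tau$ from $a$, so $s_{c\tau}(\mu)\ge1/48$. Hence $\kappa_{c\tau}\ge1/48$ for every prior, and $ISD(c\tau)\le48$.

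For the lower bound, let the oracle round to the nearest multiple of $2\tau$. Fix an algorithm and coins with average cost at most $2C(\tau)$. Run it for $q=\lfloor4C(\tau)\rfloor$ queries, padding with zero queries if it halts early. At least half of the functions are identified, so the answers $A_1,\dots,A_q$ have joint entropy at least $\frac12\ln N$.

Let $m_t$ and $m'_t$ be the posterior means of $D[\phi_t]$ before and after the answer $A_t$. By (2) and Pinsker's inequality, $\sum_t\mathbb E(m_t'-m_t)^2\le2\ln|\mathcal Y|$. Also $|A_t-m_t'|\le\tau$. Hence
$$\sum_{t\le q}\mathbb E\Big(\frac{A_t-m_t}{2\tau}\Big)^2\le\frac q2+\frac{\ln|\mathcal Y|}{\tau^2}.$$
An integer-valued variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+1/12))$. Apply this to $A_t/(2\tau)$ given the past, and use Jensen's inequality. With $u=q\tau^2/\ln|\mathcal Y|$, the joint entropy is at most $\frac q2\ln(2\pi e(1+1/u))$. Comparing the two entropy bounds,
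$$u\ln\big(2\pi e(1+1/u)\big)\ge\frac{n\tau^2}6\ge\frac1{192c^2}.$$
The left side tends to $0$ as $u\to0$, so $u=\Omega_c(1)$. $\square$

We do not know whether the factor $\ln(2+r)$ in Theorem 2.4(d) is necessary.

## 3 Statistical query complexity of weak learning and general losses

### 3.1 Characterization at nearly equal tolerances

Fix a finite set $\mathcal W$ of outputs and a loss $\ell:\mathcal D\times\mathcal W\to[0,1]$. The least loss achievable on a prior $\mu$ without queries is $\mathrm{err}(\mu)=\min_w\mathbb E_{D\sim\mu}\ell(D,w)$.

**Definition 3.1.** *Let $\mathrm{Risk}_\tau(q)$ be the infimum, over algorithms making at most $q$ queries, of the expected loss for $D\sim P$ against the worst oracle. Let $\mathrm{Risk}^*_\tau(q)$ be the same quantity for a worst-case $D$. Define*
$$L_\sigma(r)=\sup\Big\{\sum_j\lambda_j\,\mathrm{err}(\mu_j):\ \sum_j\lambda_j\mu_j\le P,\ \ s_\sigma(\mu_j)\le1/r\text{ for all }j\Big\},$$
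$$L^*_\sigma(r)=\sup\{\mathrm{err}(\mu):s_\sigma(\mu)\le1/r\}.$$

**Theorem 3.2.** *Let $r\ge1$ and $\epsilon,\delta\in(0,1)$. Let $(\sigma,B)$ be any of the pairs*
$$\big(\tau+\epsilon,\ 3R\lceil8\epsilon^{-2}\ln(16r)\rceil\big),\qquad\big(2\tau+\epsilon,\ 2R/\epsilon^2\big),\qquad(\tau,\ \ln N).$$
*Then*
$$\begin{aligned}\mathrm{Risk}_\tau(q)&\ge L_\tau(r)-\delta&&\text{for }q\le\delta r,\\ \mathrm{Risk}_\tau(q)&\le L_\sigma(r)+\delta&&\text{for }q\ge\lceil2rB\rceil\lceil\log_2(1/\delta)\rceil.\end{aligned}$$
*The same inequalities hold for $\mathrm{Risk}^*$ and $L^*$.*

In the worst case, the second and third pairs give bounds of the kinds found in [6] and [1, 4], respectively. The first pair has both of their advantages: it is independent of $N$, and its ratio of tolerances is arbitrarily close to $1$.

*Proof.* Suppose that $s_\tau(\mu)\le1/r$, and use the script from the proof of Theorem 2.4. For fixed coins, all inputs outside a set of $\mu$-mass $q/r$ receive the same output. The expected loss under $\mu$ is therefore at least $\mathrm{err}(\mu)-q/r$. This proves the worst-case lower bound. The oracle can maximize the loss separately for each input, and losses are nonnegative. So summing over a packing proves the average-case lower bound.

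For the upper bounds, use the same finite game with horizon $q$ and with the loss as payoff. In the worst case, the adversary's strategy also includes $D$. By minimax, we may assume that both the prior and the randomized oracle are known. While $s_\sigma(\mu_t)>1/r$, ask a query that attains $s_\sigma(\mu_t)$. Otherwise stop, and give the best output for $\mu_t$. The stopping histories form a packing, so they contribute at most $L_\sigma(r)\le L_\sigma^*(r)$ to the expected loss.

For the three pairs, take $\Psi$ to be $3I_k$ with $k=\lceil8\epsilon^{-2}\ln(16r)\rceil$, then $2I_1/\epsilon^2$, and then $H$. In each case $0\le\Psi\le B$. By (2) and Lemma 2.5, each query lowers $\Psi$ by at least $1/r$ in conditional expectation. From any history, the expected number of further queries is thus at most $rB$. By Markov's inequality, each block of $\lceil2rB\rceil$ queries is completed with conditional probability at most $1/2$. So the budget runs out with probability at most $\delta$. $\square$

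For weak learning of Boolean functions, the loss is the classification error, and
$$\mathrm{err}(\mu)=\tfrac12-\tfrac12\,\mathbb E_{X\sim P_X}\big|\mathbb E_{F\sim\mu}F(X)\big|.$$
The lower bound of [3, Theorem 3.4] corresponds to the packing that consists of $P$ alone, with $s_\tau(P)$ and $\mathrm{err}(P)$ estimated through cross-predictability. Theorem 3.2 shows that, once all packings are allowed, this kind of lower bound has a converse.

### 3.2 Reference distributions do not determine the tolerance

The next example explains why $s_\sigma$ must allow arbitrary answers.

**Theorem 3.3.** *For $0<\eta<1/12$ and every $N\ge2$, there is an exact-learning problem with $R\le\ln(N+2)$ and the following properties.*

*(i) Learning with success probability $1/2$ at tolerance $1/4+\eta$ requires at least $\eta^2N/2-1$ queries.*

*(ii) For every distribution $D_0$, there are at most $4/\eta+1$ queries such that every $D\in\mathcal D$, with at most one exception, has $|D[\phi]-D_0[\phi]|\ge1/2-2\eta$ for one of them.*

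The search dimension of [6] is a fractional covering number, taken after discarding the inputs that share a solution. By (ii), it is $O(1/\eta)$ at every tolerance below $1/2-2\eta$. So it cannot bound the complexity at any fixed ratio of tolerances below $2$, even up to a factor polynomial in $R$, $\log N$ and $1/\tau$.

*Proof.* Let $P_X$ give mass $1/4$ to a point $*$ and spread the rest uniformly on $\{\pm1\}^N$. Let $F_i(x)=x_i$ on the cube, and let $F_i(*)=y_i$, where $y_1,\dots,y_N$ are new labels. Take $P$ uniform. Then
$$D_{F_i}[\phi]=a(\phi)+\tfrac14\phi(*,y_i)+\tfrac34\hat g(i),$$
where $a(\phi)$ does not depend on $i$. By (7), $\kappa_{1/4+\eta}(P)\le1/(\eta^2N)$, and (6) gives (i).

For (ii), divide the points $(*,y_i)$ of $D_0$-mass at most $\eta/2$ into at most $2/\eta+1$ groups, each of mass at most $\eta$. For a group $S$, the query $2\cdot1_S-1$ separates each corresponding $D_{F_i}$ from $D_0$ by at least $1/2-2\eta$.

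At most $2/\eta$ indices remain. The pairwise $\ell_1$ distances in $\mathcal D$ equal $5/4$, so at most one $D_{F_i}$ is within $1/2$ of $D_0$. For each other remaining index, use the query $\operatorname{sgn}(D_{F_i}-D_0)$. $\square$

## 4 Testing does not characterize exact learning

We now return to the converse left open in [3]. A reference close to a member of $\mathcal D$ makes testing impossible for a trivial reason. As in [6], we therefore allow one solution to be discarded.

**Definition 4.1.** *The testing cost of an exact-learning problem is*
$$K(\tau)=\sup_{D_0}\ \min_{F_0}\ (1-P(F_0))\cdot C_{\mathrm{test}}\big(P(\cdot\mid F\ne F_0),D_0,\tau\big),$$
*where $D_0$ ranges over all distributions on $\mathcal X\times\mathcal Y$, and $C_{\mathrm{test}}$ is the testing complexity of Definition 2.1.*

**Theorem 4.2.** *Let $\tau<1/12$, let $k$ be the largest odd integer below $1/(128\tau^2)$, and let $d\ge2$ be an integer. There is a Boolean class of size $N=d^{2^{k+1}-1}$, with uniform $P$ and $P_X$, that is learnable at tolerance $\tau$ and has the following properties.*

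*(i) $K(\tau)\le d+2$. Moreover, $C_{\mathrm{test}}(P,D_0,\tau)\le d+2$ for every $D_0$ for which testing is solvable.*

*(ii) At any tolerance $\sigma\le1/2$, learning with success probability $1/2$ requires at least $2\sigma^2d^{2^k}-1$ queries. Zero-error learning requires at least $\sigma^2d^{2^k}/2$ queries on average.*

*Proof.* Build a tree of depth $k+1$ with $n_j$ nodes at depth $j$. Start with $n_0=1$, and give each node at depth $j$ exactly $dn_j$ children. Then $dn_j=d^{2^j}$. There are $N$ leaves, arranged in sibling groups of size $b=d^{2^k}$.

An input consists of a bit $s$ and a sign $x_u$ for each non-root node $u$. For a leaf $v$ with ancestors $u_1,\dots,u_k$ at depths $1,\dots,k$, set
$$F_v(0,x)=\mathrm{Maj}(x_{u_1},\dots,x_{u_k}),\qquad F_v(1,x)=x_v.$$
Distinct functions disagree with probability at least $1/4$, so learning is solvable.

(ii) Siblings agree when $s=0$. Within a sibling group, $D_{F_v}[\phi]$ therefore equals a common value plus $\frac12\hat g(v)$, where $g$ is formed from the restriction of $\phi$ to $s=1$. By (7), the uniform prior on a group has $\kappa_\sigma\le1/(4\sigma^2b)$. Since $P$ is a mixture of these priors, (6) gives the first claim. Also $ISD(\sigma)\ge4\sigma^2b$, so Theorem 2.4(a) gives the second.

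(i) For a non-root node $u$, let $\phi_u=yx_u1(s=0)$ if $u$ is internal, and $\phi_u=yx_u1(s=1)$ if $u$ is a leaf. Then $D_{F_v}[\phi_u]=0$ unless $v$ is in the subtree of $u$, in which case it equals a number $\gamma_u$. For a leaf, $\gamma_u=1/2$. For an internal node,
$$\gamma_u=2^{-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{8k}}.$$
In both cases $\gamma_u>4\tau$.

Given $D_0$, call $u$ *heavy* if $D_0[\phi_u]\ge\gamma_u/2$. If $u$ is heavy, the answer to $\phi_u$ is conclusive for every leaf outside its subtree. If $u$ is not heavy, the answer is conclusive for every leaf inside its subtree.

The tester walks down from the root and stops at the first conclusive answer. If the current node has a heavy child $u$, it asks $\phi_u$ and moves to $u$. If no child is heavy, it asks the queries of all the children, which disposes of every remaining leaf. If it reaches a leaf, that leaf is the only remaining candidate. For $K(\tau)$ we discard this leaf, and for a solvable testing problem we ask its checking query. If no answer has been conclusive, the tester outputs $D_0$.

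The path depends only on $D_0$, and depth $j$ is reached with probability at most $1/n_j$. So the single queries along the path cost at most $\sum_j1/n_j<2$ in expectation. A final sweep of the children at depth $j$ costs at most $dn_j/n_j=d$. $\square$

With $d=2$, every solvable test costs at most $4$, while learning costs $\Omega(\tau^2\sqrt N)=2^{2^{\Omega(1/\tau^2)}}$ as $\tau\to0$. The next theorem shows that, for bounded-error learning of Boolean functions, this separation is the largest possible up to the constant in the top exponent. It uses the multiplicative-weights reconstruction of [6], with query budgets that grow from round to round.

**Theorem 4.3.** *Suppose that $K=K(\tau)$ is finite, and let $0<\delta<1$. Set $k=\lceil18\tau^{-2}\ln|\mathcal Y|\rceil$ and $B=\lceil k(K+1)/\delta\rceil$. Then $F\sim P$ can be identified with probability at least $1-\delta$ using at most $(2B)^{2^k}$ queries of tolerance $\tau/3$.*

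*Proof.* Taking $D_0=D_F$ in Definition 4.1 shows that all pairwise distances exceed $2\tau$. So checking queries are available.

For each $D_0$, choose $F_0$ and a tester of weighted cost at most $K+1$. Run the tester against the oracle that answers $D_0[\phi]$ whenever this is legal, and fix coins that do not increase its cost. Its script is a list $\phi_1,\phi_2,\dots$ satisfying
$$\sum_{F\ne F_0}P(F)\,t(F)\le K+1,\qquad\text{where }t(F)=\min\{i:|D_F[\phi_i]-D_0[\phi_i]|>\tau\}.\tag{8}$$

The learner starts with $D_0=P_X\times\mathrm{Unif}(\mathcal Y)$, for which $\mathrm{KL}(D_F\|D_0)=\ln|\mathcal Y|$. In round $j=0,1,\dots$, it checks the function $F_0$ of the current reference and halts if the answer is conclusive. Otherwise it asks up to $q_j$ queries from the list of the current reference, where $q_j$ is chosen below.

Suppose that some answer differs from $D_0[\phi]$ by more than $2\tau/3$. Take the first such answer, and let $\xi$ be the sign of the difference. The next round uses the reference proportional to $D_0e^{\xi\tau\phi/3}$. If there is no such answer, the learner fails. Failure requires $F\ne F_0$ and $t(F)>q_j$.

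At each update, $\xi(D_F[\phi]-D_0[\phi])>\tau/3$. By Hoeffding's lemma, $\mathrm{KL}(D_F\|D_0)$ falls by more than $\tau^2/9-\tau^2/18=\tau^2/18$. There are therefore fewer than $k$ updates and at most $k$ rounds.

At most $n_j$ references can occur in round $j$, where $n_0=1$ and $n_{j+1}=2q_jn_j$. Choose $q_j=Bn_j$. By (8), Markov's inequality and a union bound over references, the failure probability is at most
$$\sum_{j<k}\frac{n_j(K+1)}{q_j}\le\delta.$$
Finally, $2q_j=(2B)^{2^j}$, so the number of queries is at most $\sum_{j<k}(q_j+1)\le(2B)^{2^k}$. $\square$

## References

[1] José L. Balcázar, Jorge Castro, David Guijarro, Johannes Köbler, and Wolfgang Lindner. "A general dimension for query learning". In: *Journal of Computer and System Sciences* 73.6 (2007).

[2] Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. "Weakly learning DNF and characterizing statistical query learning using Fourier analysis". In: *STOC* (1994).

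[3] Enric Boix-Adserà. *Average-case statistical query algorithms*. Report, MDS Lab Internship, EPFL.

[4] Fan Chen and Alexander Rakhlin. "Decision making in changing environments: robustness, query-based learning, and differential privacy". In: *arXiv:2501.14928* (2025).

[5] Uriel Feige, László Lovász, and Prasad Tetali. "Approximating min sum set cover". In: *Algorithmica* 40.4 (2004).

[6] Vitaly Feldman. "A general characterization of the statistical query complexity". In: *COLT* (2017), pp. 785–830.

[7] Vitaly Feldman, Elena Grigorescu, Lev Reyzin, Santosh Vempala, and Ying Xiao. "Statistical algorithms and a lower bound for detecting planted cliques". In: *Journal of the ACM* 64.2 (2017).

[8] Michael Kearns. "Efficient noise-tolerant learning from statistical queries". In: *Journal of the ACM* 45.6 (1998).

[9] Tor Lattimore and Csaba Szepesvári. "An information-theoretic approach to minimax regret in partial monitoring". In: *COLT* (2019).

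[10] Aaron Roth and Tim Roughgarden. "Interactive privacy via the median mechanism". In: *STOC* (2010).

[11] Daniel Russo and Benjamin Van Roy. "An information-theoretic analysis of Thompson sampling". In: *Journal of Machine Learning Research* 17 (2016).
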